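# CHOOSING THE POOL: A GAUSS–LAGUERRE STAIRCASE BELOW THE LEARNING TOLL

Claude

*Autonomous unpublished manuscript*

## Abstract

When pretraining tasks are drawn at random, the predictor that memorizes them cannot match the ideal in-context learner until the pool holds about $e^{\text{toll}}$ tasks. The toll is the mutual information between task and context. We ask how many tasks are needed when they may be chosen. For Dirichlet dice with $A$ sides and contexts of $T\ll A$ symbols, the optimal exponent per symbol is a staircase. It rises at $T\asymp A^{2/3},A^{4/5},A^{6/7},\dots$, and its $n$-th level is the $n$-point Gauss–Laguerre approximation to the integral that gives the toll. Every level lies strictly below the toll, so choosing saves an exponential factor. We also find the exact shape of each rise, and the exact asymptotics on the lowest step, where the pool is subexponential. Markov chains follow the same staircase in their number of parameters.

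## 1 Introduction

A model pretrained on few tasks stores them, and a model pretrained on many infers each new task from its context (Raventós et al., 2023). The two behaviours can be compared exactly through two Bayesian predictors, one that knows the training pool and one that knows only the prior. For a large enough pool they agree. Two questions arise for someone free to design the pool. *(1) How few tasks can make the two predictors agree?* And *(2) what should those tasks look like?*

For a pool drawn from the prior, Anonymous (2026) answer the first question with the *learning toll* $\Lambda=I(\theta;X_{1:T})$. Agreement to within $c$ nats requires at least $e^{\Lambda-c}$ tasks in every family. For dice on a fixed alphabet with a uniform prior, $e^{\Lambda+O(1)}$ suffice. They interpret $e^{\Lambda}$ as the number of tasks a context can distinguish.

Their lower bound averages over the draw of the pool, and so does not constrain a designed one. Channel resolvability gives the optimal design rate for repeated uses of a fixed channel (Han & Verdú, 1993; Watanabe & Hayashi, 2014). It does not give that rate here, where one task generates the whole context and has more parameters than the context has symbols.

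We answer both questions in this regime. A short context reveals only a few moments of a die's histogram of probabilities, through its repeated symbols. The best pool consists of the dice of highest entropy that have those moments, and their histogram is essentially a Gauss quadrature rule. This produces a staircase of exponents (§3). Near a rise, the designer can spend the allowance of $c$ nats on one wrong moment, and this determines the shape of the rise (§4).

## 2 From a pool to its histograms

**The two predictors.** A task is a die $\theta\sim\pi=\mathrm{Dir}(\alpha,\dots,\alpha)$ on $A$ symbols. A context is $T$ independent rolls, with law $P_\theta$. The ideal in-context learner predicts with $M=\mathbb E_\pi P_\theta$, which is add-$\alpha$ smoothing. The ideal memorizer of a pool $\mathcal K=(\theta_1,\dots,\theta_K)$ predicts with $P_{\mathcal K}=K^{-1}\sum_iP_{\theta_i}$.

The *retrieval margin* $\Delta(\mathcal K)=D(P_{\mathcal K}\|M)$ is what the memorizer saves on its own pool. Its *dissipation* $D(M\|P_{\mathcal K})$ is what it loses on fresh tasks. Given a storage cost $c>0$, the drawn and the chosen switch are

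$$K^*=\min\{K:\mathbb E_{\mathcal K\sim\pi^{\otimes K}}\Delta(\mathcal K)\le c\},\qquad K^\circ=\min\{|\mathcal K|:\Delta(\mathcal K)\le c\}.$$

We fix $\alpha$ and $c$ and let $A\to\infty$. For dice we assume throughout that $\lambda=T/A\to0$ and that $T$ grows at least as a positive power of $A$. We write $a\ll b$ for $a/b\to0$.

**Histograms.** For a law $\sigma$ on $[0,\infty)$ with mean one, put

$$m_j(\sigma)=\int w^j\,d\sigma,\qquad h(\sigma)=\int w\ln w\,d\sigma .$$

The *histogram* of a die is the empirical law of $A\theta_1,\dots,A\theta_A$. We write $m_j(\theta)$ and $h(\theta)$ for its functionals, so that $h(\theta)=\ln A-H(\theta)$.

Under $\pi$ the histogram converges to the Gamma law $\nu$ of shape $\alpha$ and mean one, whose moments are $m_j=\prod_{i<j}(1+i/\alpha)$. With $\psi$ the digamma function, the toll is (Appendix A.3)

$$\Lambda=(h_\infty+o(1))\,T,\qquad h_\infty=h(\nu)=\psi(\alpha+1)-\ln\alpha. \tag{1}$$

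**Gauss rules.** Let $\nu_n$ be the law with $n$ atoms that shares the first $2n-1$ moments of $\nu$. This is the Gauss–Laguerre rule. For $u\ge m_{2n+1}$, let $\nu_{n,u}$ be the law with $n+1$ atoms and moments $m_1,\dots,m_{2n},u$. Define

$$h_n=h(\nu_n),\qquad G_n(u)=h(\nu_{n,u}).$$

Appendix A.1 constructs these laws. It shows that $G_n$ decreases from $h_{n+1}$ to $h_n$ as $u$ grows, and that $0=h_1<h_2<\cdots\uparrow h_\infty$.

## 3 A chosen pool switches below the toll

**Theorem 1 (The staircase).** *Fix $n\ge1$ and $\varepsilon>0$, and let*

$$A^{1-\frac1{2n-1}}\ll T\ll A^{1-\frac1{2n+1}}.$$

*(a) There are pools with $K\le e^{(h_n+\varepsilon)T}$ whose margin and dissipation both tend to $0$.*

*(b) For all pools with $K\le e^{(h_n-\varepsilon)T}$, the total variation distance between $P_{\mathcal K}$ and $M$ tends to $1$.*

*In particular $\ln K^\circ=(h_n+o(1))T$, whereas $\ln K^*\ge(h_\infty-o(1))T$.*

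All proofs are in Appendix A. Our lower bounds also hold for pools with unequal sampling weights. For the uniform prior, $\alpha=1$, the first levels are as follows.

| context length | chosen pool, $\ln K^\circ/T$ | toll, $\Lambda/T$ |
|---|---|---|
| $T\ll A^{2/3}$ | $0$ | $0.423$ |
| $A^{2/3}\ll T\ll A^{4/5}$ | $\tfrac12\ln2\approx0.347$ | $0.423$ |
| $A^{4/5}\ll T\ll A^{6/7}$ | $0.391$ | $0.423$ |
| $A^{6/7}\ll T\ll A^{8/9}$ | $0.406$ | $0.423$ |

The second level has a closed form for every prior. The atoms of $\nu_2$ are $(\alpha+1\pm\sqrt{\alpha+1})/\alpha$, and each carries half of the mean, so $h_2=\frac12\ln(1+1/\alpha)$. As $\alpha\to0$ we have $h_2/h_\infty\to\frac12$, so for sparse priors choosing halves the exponent.

The proof of (b) does not use the upper limit on $T$. Hence, when $T=A^{1-o(1)}$, every pool with bounded margin has $\ln K\ge(1-o(1))\Lambda$. The toll is recovered at the top of the staircase.

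### 3.1 The best tasks are atypical under the prior

Symbols begin to occur $j$ times in a context when $T\asymp A^{1-1/j}$. Beyond that length, the number of such repeats reveals $m_j(\theta)$. Almost every member of a good pool must therefore have the right visible moments.

Each die covers a fraction of about $e^{-Th(\theta)}$ of all contexts. The designer should thus minimize $h$ subject to the visible moments, and given $2n-1$ of them the minimizer is $\nu_n$.

Nothing changes when moment $2n$ becomes visible. One distant atom of small mass repairs it at negligible cost in $h$. That atom inflates moment $2n+1$, so the repair fails once this moment is visible too. This is why the staircase rises only at odd orders.

The dice we construct use only $n+1$ distinct probabilities, and they have more entropy than a typical Dirichlet die. The extra entropy is necessary. By Lemma 4, a pool of bounded margin whose members all have $h(\theta)=h_\infty+o(1)$ needs $\ln K\ge(1-o(1))\Lambda$.

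### 3.2 Markov chains climb the same staircase

Now let a task be an $A\times A$ transition matrix with independent $\mathrm{Dir}(\alpha,\dots,\alpha)$ rows. A context is a uniform initial state followed by $T$ transitions. Pools may contain any stochastic matrices, with no mixing assumption.

**Theorem 2 (Markov chains).** *Fix $n\ge2$ and let $(A^2)^{1-\frac1{2n-1}}\ll T\ll(A^2)^{1-\frac1{2n+1}}$. Then equation 1 and all conclusions of Theorem 1 hold.*

> **A chosen pool needs exponentially fewer tasks than the toll counts.**
> Its exponent is a Gauss quadrature of the toll, of an order set by the repeats a context contains. On fresh tasks its memorizer loses a vanishing number of nats to the ideal learner over the whole context.

## 4 The storage cost shapes the rises

The levels do not depend on $c$. The passage from one level to the next does. Write $\phi(w)=w\ln w-w+1$.

**Theorem 3 (The rises).** *Let $k=2n+1\ge3$ and $T\sim\tau A^{1-1/k}$ with $\tau>0$ fixed. Let $r>1$ solve*

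$$\frac{\tau^km_k}{k!}\,\phi(r)=c .$$

*Then $\ln K^\circ=(G_n(rm_k)+o(1))\,T$.*

At this length the number of $k$-fold repeats is asymptotically Poisson. The best pool makes them $r$ times too frequent, which costs exactly $c$ nats. As $\tau$ runs from $0$ to $\infty$, the exponent increases continuously from $h_n$ to $h_{n+1}$.

On the lowest step, Theorem 1 says only that $\ln K^\circ=o(T)$. The same trade-off gives its true size.

**Theorem 4 (The lowest step).** *If $T\ll\sqrt A$, then $K^\circ=1$ for large $A$. If $T=A^{\beta+o(1)}$ with $\frac12<\beta<\frac23$, then*

$$\ln K^\circ\sim\frac{T^4}{6c\,\alpha^2A^2}\,\ln^2\frac{A^2}{T^3}.$$

> **On the lowest step the toll has the wrong order of growth.**
> At $T=A^{0.6}$, a drawn pool needs $\ln K$ of order at least $A^{0.6}$. A chosen pool needs order $A^{0.4}\ln^2A$, and doubling the storage cost halves that exponent.

## 5 Related work

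The memorizing and learning predictors were compared by Raventós et al. (2023), and for dice by Wurgaft et al. (2025) and Cagnetta & Christensen (2026). We take the margin, the toll and the switch criterion from Anonymous (2026). These works sample their pools from the prior. Letey et al. (2025) show, for in-context linear regression, that a mismatched pretraining distribution can help when tasks are scarce.

The closest information-theoretic result is that of Watanabe & Hayashi (2014), which builds on Wyner (1975) and Han & Verdú (1993). For a fixed memoryless channel, the optimal rate is the least mutual information among inputs with exactly the target output law. Our argument follows that outline: change the input, then cover at random (Hayashi, 2006). Here the channel grows and the outputs need only agree approximately. The steps arise because the number of binding constraints changes with $T$. Gauss quadrature also yields good finite Gaussian mixtures (Wu & Verdú, 2010; Ma et al., 2024). There the nodes are the mixture's components, whereas ours are the probabilities within each component.

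Moment matching is the standard way to make samples from a large alphabet look alike (Raskhodnikova et al., 2009; Valiant & Valiant, 2011; Wu & Yang, 2016). The scale $A^{1-1/j}$ is the sample complexity of Rényi entropy of integer order $j$ (Acharya et al., 2017). The extremal property of Gauss rules belongs to Markov–Krein theory (Karlin & Studden, 1966), and the product form in equation 3 is familiar from Gibbs partitions (Pitman, 2006). What we add is the size of the smallest mixture, with matching upper and lower bounds.

## 6 Discussion

**What the toll counts.** The toll depends on how the law of contexts is split into tasks. Theorem 1 exhibits pools that generate the same contexts as the prior, up to $o(1)$ nats, although their toll is at most $\ln K$ and so is smaller by a multiple of $T$. The number $K^\circ$ involves the prior only through the law of contexts.

**The limits of the result.** The theorems concern ideal predictors on growing alphabets. They make no numerical prediction for the small dice used in experiments, or about which predictor training will reach. We have not determined the finer behaviour at $T=A^{1/2+o(1)}$, and we do not treat contexts with as many symbols as a task has parameters.

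## A Proofs

Let $U$ be the uniform law on contexts and $N_a$ the count of symbol $a$. Put

$$C_j=\sum_a\binom{N_a}{j},\qquad \mu_j=\binom TjA^{1-j}\le\frac{A\lambda^j}{j!}.$$

For fixed $j$ we have $\mu_j\sim A\lambda^j/j!$. A law $\sigma$ of mean one has $h(\sigma)=\int\phi\,d\sigma$, and $m_j(\sigma)\ge1$ for $j\ge1$.

For an event with probabilities $p$ under $P$ and $q$ under $Q$, data processing gives

$$D(P\|Q)\ \ge\ p\ln(p/q)-p\ \ge\ p\ln(1/q)-1. \tag{2}$$

### A.1 Gauss rules

Let $J_n$ be the matrix of multiplication by $w$ in the first $n$ orthonormal polynomials of $\nu$. It is positive definite and tridiagonal, with off-diagonal entries $\gamma_i>0$. Its spectral measure at the first basis vector is $\nu_n$ (Golub & Welsch, 1969).

Add $s\ge0$ to the last diagonal entry of $J_{n+1}$. The spectral measure still has $n+1$ positive atoms. A closed walk from index $1$ of length at most $2n$ cannot use that entry, and exactly one of length $2n+1$ does. The first $2n$ moments are therefore unchanged, and the next increases by $s(\gamma_1\cdots\gamma_n)^2$. This constructs $\nu_{n,u}$, continuously in $u$.

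**Lemma 1 (Extremality).** *Let $\sigma$ be a finitely supported law on $[0,\infty)$ with mean one. Constants may depend on $\alpha,n,u$.*

*(a) If $|m_j(\sigma)-m_j|\le\delta$ for $j\le2n-1$, then $h(\sigma)\ge h_n-O(\delta)$.*

*(b) If this holds for $j\le2n$ and $m_{2n+1}(\sigma)\le u$, then $h(\sigma)\ge G_n(u)-O(\delta)$.*

*(c) $G_n$ decreases strictly from $h_{n+1}$ to the limit $h_n$, and $h_n\to h_\infty$.*

*Proof.* For $f(w)=w\ln w$ and $j\ge2$, the derivative $f^{(j)}$ has sign $(-1)^j$. Let $q$ be the polynomial of degree at most $2N-1$ that matches $f$ and $f'$ at $N$ positive nodes $x_i$. Hermite's remainder formula gives

$$f(w)-q(w)=\frac{f^{(2N)}(\xi)}{(2N)!}\prod_i(w-x_i)^2\ge0$$

for $w>0$, and $f\ge q$ at $0$ by continuity. For $N\ge2$, the leading coefficient of $q$ is $f^{(2N-1)}(\xi')/(2N-1)!<0$.

Integrate $f\ge q$ against $\sigma$. Taking the nodes of $\nu_n$ gives (a), and taking those of $\nu_{n,u}$ gives (b). The second choice with $\sigma=\nu_{n,u'}$, $u'<u$, gives strict monotonicity.

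As $s\to\infty$, the Schur complement formula shows that the $(1,1)$ resolvent entry of the modified matrix tends to that of $J_n$. Hence $\nu_{n,u}\Rightarrow\nu_n$. Also $\nu_n\Rightarrow\nu$, since $\nu$ is determined by its moments. Second moments stay bounded in both limits, so $h$ converges. □

### A.2 What repeats reveal

For a die $\theta$, put $y=T\max_a\theta_a$ and $\bar C_j=\mathbb E_\theta C_j=\mu_jm_j(\theta)$.

**Lemma 2 (Repeats).** *Fix $j\ge2$. Uniformly over dice:*

*(a) $\operatorname{Var}_\theta C_j\le\bar C_j\big(1+2^j\max(y,y^{j-1})\big)=O\big(\bar C_j+\bar C_j^{\,2-1/j}\big)$.*

*(b) If $y\le1$, the law of $C_j$ is within $O(y)$ of $\mathrm{Poi}(\bar C_j)$ in total variation.*

*Proof.* $C_j$ counts the $j$-sets of positions that hold a single symbol. Each does so with probability $p=\sum_a\theta_a^j$, independently of all sets disjoint from it. Two sets sharing $i\ge1$ positions both do so with probability at most $p(y/T)^{j-i}$. A given set has at most $\binom jiT^{j-i}$ such partners.

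The sum $b_2$ of these joint probabilities, over ordered pairs of distinct intersecting sets, is thus at most $2^j\bar C_j\max(y,y^{j-1})$. Since the variance is at most $\bar C_j+b_2$ and $\bar C_j\ge(y/j)^j$, (a) follows.

The Chen–Stein bound (Arratia et al., 1989, Theorem 1) states that the distance in (b) is at most $(b_1+b_2)/\bar C_j$. Here $b_1$ is the sum of $p^2$ over all ordered intersecting pairs. As $b_1\le\bar C_j\,jT^{j-1}p\le j\bar C_jy^{j-1}$, (b) follows. □

Under $\pi$ we may write $\theta_a=W_a/S$, where the $W_a$ are i.i.d. from $\nu$ and $S=\sum_aW_a$ is independent of $\theta$. Hence $m_j(\theta)\to m_j$ in probability, $y=O_P(\lambda\ln A)$, and $\mathbb E_MC_j=\mu_jm_jA^j/\mathbb ES^j\le\mu_jm_j$.

For fixed $\delta>0$ define $F_j=\{|C_j/\mu_j-m_j|\le\delta/2\}$. If $\mu_j\to\infty$, then Lemma 2(a) and $\bar C_j\ge\mu_j$ give $C_j/\bar C_j\to1$ in probability, uniformly in $\theta$. Consequently

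$$M(F_j)\to1,\qquad \sup\{P_\theta(F_j):|m_j(\theta)-m_j|>\delta\}\to0. \tag{$*$}$$

### A.3 Priors with prescribed moments

Let $\sigma$ be a law on $(0,\infty)$ with mean one and finite moments. Draw $W=(W_1,\dots,W_A)$ from the tilted law

$$Z_\sigma^{-1}S^T\,\sigma^{\otimes A}(dW),\qquad S=\sum_aW_a,\qquad Z_\sigma=\int S^Td\sigma^{\otimes A}\ge A^T,$$

and set $\theta=W/S$. Call this prior $\pi_\sigma$. The tilt cancels the normalization of the die, so the law of a context is

$$M_\sigma(x)=Z_\sigma^{-1}\prod_am_{N_a}(\sigma). \tag{3}$$

For $\sigma=\nu$, independence of $S$ and $\theta$ gives $M_\nu=M$. Since $\ln m_j\le\binom j2/\alpha$,

$$D(M\|U)\le\mathbb E_MC_2/\alpha=O(T\lambda). \tag{4}$$

Equation 1 follows, because $\Lambda=T\,\mathbb E_\pi h(\theta)-D(M\|U)$ and $\mathbb E_\pi h(\theta)=\ln A+\psi(\alpha+1)-\psi(A\alpha+1)$.

**Lemma 3 (Moment matching).** *Let $\Phi_j$ be the number of symbols seen exactly $j$ times. Then $\mathbb E_{M_\sigma}\Phi_j\le\mu_jm_j(\sigma)$. If $m_j(\sigma)=m_j$ for $j<k$, then*

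$$D(M_\sigma\|M)+D(M\|M_\sigma)\le\sum_{j=k}^T\mu_j\big(m_j(\sigma)\ln m_j(\sigma)+m_j\ln m_j\big).$$

*For fixed $k$ and fixed finitely supported $\sigma$, the sum is $O(\mu_k)$.*

*Proof.* With expectations on the right taken under $\sigma^{\otimes A}$,

$$\mathbb E_{M_\sigma}\Phi_j=A\binom Tjm_j(\sigma)\,\frac{\mathbb E(S-W_1)^{T-j}}{\mathbb ES^T}.$$

The ratio is at most $A^{-j}$, because $\mathbb ES^T\ge\mathbb ES^{T-j}\,\mathbb ES^j\ge A^j\,\mathbb ES^{T-j}$. Next, equation 3 gives

$$\ln\frac{M_\sigma}{M}=\ln\frac{Z_\nu}{Z_\sigma}+\sum_{j\ge k}\Phi_j\big(\ln m_j(\sigma)-\ln m_j\big). \tag{5}$$

Subtract its mean under $M$ from its mean under $M_\sigma$. The constant cancels, and dropping the nonpositive cross terms gives the bound. Finally, in the fixed case both moments are at most $C^jj!$ for a constant $C$, so the $j$-th term is $O(Aj^2(C\lambda)^j)$. □

### A.4 What a small pool must contain

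**Lemma 4 (Counting).** *Let $R\gg T\lambda+\ln A$ and $\ln K\le(1-\varepsilon)R$, with $\varepsilon>0$ fixed. There is an event $B$ with $M(B)\to0$ such that $P_\theta(B)\to1$, uniformly over pool members with $Th(\theta)\ge R$.*

*Proof.* Put $B_\theta=\{P_\theta\ge e^{(1-\varepsilon/2)R}U\}$, and let $B$ be the union of these events over the pool. Then $U(B)\le e^{-\varepsilon R/2}$, so $M(B)\to0$ by equations 2 and 4.

Under $P_\theta$, the variable $\ln(P_\theta/U)$ is a sum of $T$ i.i.d. terms of mean $h(\theta)$. Their second moment is the integral of $w\ln^2w$ against the histogram. The ratio $w\ln^2w/\phi(w)$ extends continuously to $[0,\infty)$ and is asymptotic to $\ln w$, so it is $O(\ln A)$ on $[0,A]$. The sum therefore has variance $O(Th(\theta)\ln A)$. If $Th(\theta)\ge R$, Chebyshev's inequality gives $P_\theta(B_\theta^c)=O(\ln A/R)$. □

**Lemma 5 (Pool members).** *If $\Delta(\mathcal K)\le c$, then all but a vanishing fraction of the pool satisfies the following.*

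*(a) $m_j(\theta)=m_j+o(1)$, for any fixed $j$ with $\mu_j\to\infty$.*

*(b) $y=o(1)$, provided $\mu_j\to0$ for some fixed $j$.*

*(c) $Th(\theta)<R$, provided $R$ and $K$ are as in Lemma 4.*

*Proof.* By equation 2, an event of vanishing $M$-probability has vanishing $P_{\mathcal K}$-probability. By Markov's inequality, it then has vanishing probability under all but a vanishing fraction of the members. Apply this to $F_j^c$, using $(*)$ and letting $\delta\to0$ slowly, then to $\{C_j>0\}$, and then to $B$. For (b), note that $P_\theta(C_j>0)\ge\Pr(\mathrm{Bin}(T,y/T)\ge j)$, which vanishes only if $y$ does. □

### A.5 From a prior to a finite pool

**Lemma 6 (Hayashi, 2006; see Watanabe & Hayashi, 2014, Lemma 1).** *Let $\theta$ have a finitely supported prior, let $X\sim P_\theta$, and let $Q=\mathbb EP_\theta$. For all $K$ and $\kappa$, some pool of $K$ points of the support satisfies*

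$$\mathrm{TV}(P_{\mathcal K},Q)\le\Pr\Big(\ln\frac{P_\theta(X)}{Q(X)}\ge\kappa\Big)+\frac12\sqrt{e^\kappa/K}.$$

**Lemma 7 (Covering).** *Let $\sigma$ have mean one and finite support in $(0,w_+]$. Let $s,z>0$ and $\lambda w_+^{1+s}\le1$. If*

$$\ln K\ge\frac{T\ln m_{1+s}(\sigma)+T\lambda\,m_{2+2s}(\sigma)+z}{s}+3z,$$

*then some pool of $K$ dice from the support of $\pi_\sigma$ has $\mathrm{TV}(P_{\mathcal K},M_\sigma)\le3e^{-z}$. In particular, for fixed $\sigma$ and $\varepsilon$, distance $e^{-\Omega(T)}$ is attained with $\ln K\le(h(\sigma)+\varepsilon)T$.*

*Proof.* By equation 3,

$$\ln\frac{P_\theta(X)}{M_\sigma(X)}\le\sum_t\ln W_{X_t}+\ln\frac{Z_\sigma}{S^T}.$$

Under the tilted law $Z_\sigma/S^T$ has mean one, so the last term reaches $z$ with probability at most $e^{-z}$.

Put $m=m_{1+s}(\sigma)\ge1$ and $Y_a=W_a^{1+s}/m$. Then

$$\mathbb E\prod_tW_{X_t}^s=\frac{m^T}{Z_\sigma}\int\Big(\sum_aY_a\Big)^Td\sigma^{\otimes A}\le m^T\int e^{\lambda\sum_a(Y_a-1)}d\sigma^{\otimes A}\le m^Te^{T\lambda m_{2+2s}(\sigma)}.$$

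We used $Z_\sigma\ge A^T$ and $x\le e^{x-1}$, and then $e^x\le1+x+x^2$ for $x\le1$. By Markov's inequality, $\sum_t\ln W_{X_t}$ reaches the fraction in the statement with probability at most $e^{-z}$. Apply Lemma 6 with $\kappa$ equal to that fraction plus $z$.

For the last claim, $s^{-1}\ln m_{1+s}(\sigma)\to h(\sigma)$ as $s\to0$. Fix $s$ small, and then take $z$ to be a small multiple of $T$. □

**Lemma 8 (From total variation to divergence).** *In either family, let $T\le A^2$, and let $P,Q$ be laws on contexts.*

*(a) If $\mathrm{TV}(P,Q)=O(A^{-3})$, then $D(P\|M)=D(Q\|M)+o(1)$.*

*(b) If $\mathrm{TV}(P,Q)\le e^{-\zeta T}$ for a fixed $\zeta>0$, $\max\ln(Q/P)=O(T)$, and $D(M\|Q)\to0$, then $D(M\|P)\to0$.*

*Proof.* (a) Add-$\alpha$ predictions are at least $\alpha/(T+A\alpha)$, so $|\ln M|=O(T\ln A)$. The two cross-entropies therefore differ by $o(1)$. So do the two entropies, by Fano's inequality for an optimal coupling.

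(b) The event $\{P<(1-e^{-\zeta T/2})Q\}$ has $Q$-probability at most $e^{-\zeta T/2}$. Let $p$ be its $M$-probability. Equation 2 gives $p\zeta T/2\le o(1)+p+p\ln(1/p)$. Thus $p\to0$, and then $pT\to0$. Finally,

$$D(M\|P)=D(M\|Q)+\mathbb E_M\ln(Q/P)\le o(1)+O(pT).\qquad□$$

### A.6 Proof of Theorem 1

**Step 1: the construction.** By Lemma 1(c), fix $\sigma=\nu_{n,u}$ with $h(\sigma)<h_n+\varepsilon/2$. It matches $2n$ moments and $\mu_{2n+1}\to0$. By Lemma 3, both divergences between $M_\sigma$ and $M$ vanish.

Lemma 7 gives a pool of the required size within $e^{-\Omega(T)}$ of $M_\sigma$. All dice in the support of $\pi_\sigma$ have entries within a constant factor of $1/A$, so both parts of Lemma 8 apply. This proves (a).

**Step 2: the converse.** We may assume $\varepsilon\le h_n$, so that $n\ge2$. Then $\mu_j\to\infty$ for $2\le j\le2n-1$. Take $B$ from Lemma 4 with $R=(h_n-\varepsilon/2)T$. Choose $\delta$ so that the error in Lemma 1(a) is at most $\varepsilon/2$, and set

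$$F=(F_2\cap\dots\cap F_{2n-1})\setminus B .$$

Then $M(F)\to1$. A member with one of these moments wrong by more than $\delta$ has $P_\theta(F)\to0$ by $(*)$. Every other member has $Th(\theta)\ge R$, so $P_\theta(B)\to1$. Both limits are uniform, so $P_{\mathcal K}(F)\to0$. This proves (b), and equation 2 gives $\Delta(\mathcal K)\to\infty$.

The statement about $K^*$ is equation 1 together with $\ln K^*\ge\Lambda-c$ (Anonymous, 2026, Theorem 2). □

### A.7 Proof of Theorem 2

Put $d=T/A$ and, in this subsection, $\lambda=d/A$. Then $A^{1/3}\ll d\ll A/\ln A$, and

$$A^2\lambda^{2n-1}\to\infty,\qquad A^2\lambda^{2n+1}\to0.$$

Realize a chain by giving each state $a$ an infinite stack of i.i.d. draws from its row $\theta_a$. Each departure from $a$ reads the next entry. Let $T_a$ be the number read. Define $m_j(\theta)$ and $h(\theta)$ by averaging over rows.

**Step 1: visits under the prior.** Fix a small $\delta>0$, and let $V$ be the event that $|T_a-d|\le\delta d$ for all $a$. We claim that $M(V^c)=O(A^{-3})$.

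Write $\theta_{ab}=W_{ab}/S_a$. Each $S_a$, and each $\sum_iW_{ai}W_{ib}$ apart from at most two terms, is a sum of i.i.d. variables of mean one. All terms have finite moments of every order. A high-moment bound and a union bound place all these sums in $(1\pm\delta/10)A$, with probability $1-O(A^{-3})$.

Every entry of the two-step matrix $\theta^2$ then lies in $(1\pm\delta/2)/A$. Visits to $a$ at even times, and at odd times, are stochastically bounded on both sides by the corresponding binomials, up to the first visit. Chernoff's bound proves the claim.

**Step 2: the toll.** After $i$ departures from a state, the add-$\alpha$ prediction is a mixture that gives the uniform law weight $A\alpha/(i+A\alpha)$. Its divergence from uniform is thus at most $\min(1,i/(A\alpha))\ln A$. Step 1 gives $D(M\|U)=o(T)$.

For every chain, $\ln(P_\theta/U)$ equals $\sum_aT_ah(\theta_a)$ plus a centred martingale of variance $O(T\ln^2A)$. Averaging over the prior, using Step 1 and letting $\delta\to0$ proves equation 1.

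**Step 3: the converse.** Let $N_{ab}$ count transitions from $a$ to $b$. Put $C_j=\sum_{a,b}\binom{N_{ab}}j$ and $\tilde\mu_j=A^2\lambda^j/j!$. On $V$, $C_j$ lies between the total repeat counts of the stacks cut at depths $(1\pm\delta)d$.

The stacks are independent and $x^{2-1/j}$ is superadditive, so the final variance bound of Lemma 2(a) holds for these totals. Hence, for $2\le j\le2n-1$ and outside an event of probability $o(1)$ uniformly in $\theta$, the event $V$ implies

$$C_j=(1+O(\delta))\,\tilde\mu_jm_j(\theta).$$

Let $F$ be the part of $V$ on which $|C_j/\tilde\mu_j-m_j|\le\sqrt\delta$ for all these $j$. For small $\delta$ we have $M(F)\to1$. Also $P_\theta(F)\to0$, uniformly over chains with one of these moments wrong by more than $2\sqrt\delta$.

Every other chain has $h(\theta)\ge h_n-O(\sqrt\delta)$ by Lemma 1(a). For small $\delta$, Step 2 then gives $P_\theta(V\setminus B_\theta)\to0$ uniformly, where $B_\theta=\{P_\theta\ge e^{(h_n-\varepsilon/2)T}U\}$. The union $B$ over the pool has $U(B)\le e^{-\varepsilon T/2}$, so $M(B)\to0$ by equation 2. Thus $M(F\setminus B)\to1$ and $P_{\mathcal K}(F\setminus B)\to0$.

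**Step 4: a prior on chains.** Take $\sigma$ as in A.6, with support in $[w_-,w_+]$, and put $d'=\lceil2dw_+/w_-\rceil$. Draw the rows independently from $\pi_\sigma$, tilted for length $d'$ and conditioned on $h(\theta_a)\le h(\sigma)+\varepsilon/8$. Let $Q$ be the resulting law of contexts.

The tilt has density at most $w_+^{d'}=e^{o(A)}$, so by Hoeffding's inequality the conditioning removes mass $e^{-\Omega(A)}$. All dice in the support give a string of length $d'$ the same probability up to a factor $e^{O(d')}$. Conditioning therefore changes each string's probability by a factor $1\pm e^{-\Omega(A)}$.

Sum Lemma 3 over the rows. Both divergences between the laws of the stacks cut at depth $d'$, under this prior and under $\pi$, are $O(A^2\lambda^{2n+1})+o(1)=o(1)$.

By data processing, the same holds for the path stopped when some stack reaches depth $d'$. This stopping has probability $O(A^{-3})$ under $M$ by Step 1. The same is true under $Q$ by Chernoff's bound, since transition probabilities are at most $w_+/(w_-A)$. In the chain rule, each later step contributes $O(\ln A)$ to either divergence. Hence $D(Q\|M)+D(M\|Q)\to0$.

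**Step 5: a finite pool.** The increments of $\ln(P_\theta/U)$ are bounded, with conditional means at most $h(\sigma)+\varepsilon/8$. Also $\mathbb E_Q[U/Q]=1$. By Azuma's and Markov's inequalities, $\ln(P_\theta/Q)$ reaches $(h(\sigma)+3\varepsilon/8)T$ with probability $e^{-\Omega(T)}$. Lemmas 6 and 8 finish the proof. □

### A.8 Proof of Theorem 3

Put $\rho=\tau^km_k/k!$. Here $\mu_j\to\infty$ for $j<k$, $\mu_km_k\to\rho$, and $\mu_{k+1}\to0$. By A.2, under $M$ we have $C_k\Rightarrow\mathrm{Poi}(\rho)$, and $C_{k+1}=0$ with probability tending to one.

**Step 1: the construction.** Fix $1<r'<r$ and $\sigma=\nu_{n,r'm_k}$. By equation 3 and Fatou's lemma,

$$\frac{Z_\sigma}{Z_\nu}=\mathbb E_M\prod_{j\ge k}\Big(\frac{m_j(\sigma)}{m_j}\Big)^{\Phi_j}\ge\mathbb E_M\big[(r')^{C_k};\,C_{k+1}=0\big]\ge e^{\rho(r'-1)}-o(1).$$

Average equation 5 under $M_\sigma$. By Lemma 3, the term $j=k$ is at most $\rho r'\ln r'+o(1)$, and the later terms total at most $O(\mu_{k+1})$. So

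$$\limsup D(M_\sigma\|M)\le\rho\phi(r')<c.$$

Lemmas 7 and 8(a) give $\limsup T^{-1}\ln K^\circ\le G_n(r'm_k)$. Let $r'\uparrow r$.

**Step 2: the converse.** Fix $r'>r$ and $\varepsilon>0$. Suppose that along a subsequence $\Delta(\mathcal K)\le c$ and $\ln K\le(G_n(r'm_k)-\varepsilon)T$. By Lemma 5, all but a vanishing fraction of the members satisfy

$$m_j(\theta)=m_j+o(1)\ \ (j<k),\qquad y=o(1),\qquad h(\theta)<G_n(r'm_k)-\varepsilon/2.$$

Lemma 1(b) forces $m_k(\theta)>r'm_k$ for these members. By Lemma 2(b), the law of their $C_k$ is within $o(1)$ of a Poisson law of mean at least $r'\rho-o(1)$.

Apply the variational inequality $\Delta\ge\mathbb E_{P_{\mathcal K}}g-\ln\mathbb E_Me^g$ to $g=\min(C_k,L)\ln r'$, which is bounded and increasing in $C_k$. In the limit,

$$c\ge\ln r'\cdot\mathbb E\min(\mathrm{Poi}(r'\rho),L)-\rho(r'-1).$$

As $L\to\infty$ this gives $c\ge\rho\phi(r')>c$, a contradiction. Let $\varepsilon\to0$ and $r'\downarrow r$. □

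### A.9 Proof of Theorem 4

If $T\ll\sqrt A$, apply Lemma 3 with $k=2$ and $\sigma$ the point mass at $1$. The fair die alone has margin $O(\mu_2)\to0$.

For $\frac12<\beta<\frac23$, put

$$v=1/\alpha,\qquad \ell=\ln(1/\mu_3)\asymp\ln A,\qquad R_0=Tv^2\mu_3\ell^2/c.$$

We must show that $\ln K^\circ\sim R_0$. Both $T\lambda$ and $R_0/(T\lambda)$ grow as positive powers of $A$.

**Step 1: the construction.** Fix $0<c'<c$, and put $L=c'/(v\mu_3\ell)$ and $w_+=1+L$. Let $\sigma$ give mass $v/(L^2+v)$ to $w_+$ and the rest to $1-v/L$. Like $\nu$, it has mean one and variance $v$. Moreover $m_3(\sigma)\sim vL$, $\ln w_+\sim\ell$, and $\lambda w_+\to0$.

Apply Lemma 3 with $k=3$. The term $\mu_3m_3(\sigma)\ln m_3(\sigma)$ tends to $c'$. The later terms from $\sigma$ total at most

$$\mu_3m_3(\sigma)\ln w_+\sum_{j\ge4}j(\lambda w_+)^{j-3}=o(1),$$

and the terms from $\nu$ total $O(\mu_3)$. Hence $D(M_\sigma\|M)\le c'+o(1)$.

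Use Lemma 7 with $s=\varepsilon/\ln w_+$ and $z=3\ln A$. We have

$$m_{1+s}(\sigma)\le1+(e^\varepsilon-1)\frac{vw_+}{L^2+v},\qquad m_{2+2s}(\sigma)\le e^{2\varepsilon}m_2.$$

With Lemma 8(a), this gives

$$\ln K^\circ\le(1+o(1))\frac{e^\varepsilon-1}{\varepsilon}\cdot\frac{Tv\ell}{L}+O(T\lambda\ln A).$$

Since $Tv\ell/L=R_0c/c'$, it remains to let $\varepsilon\to0$ and $c'\uparrow c$.

**Step 2: a small pool has large third moments.** Suppose that along a subsequence $\Delta(\mathcal K)\le c$ and $\ln K\le(1-2\varepsilon)R_0$. Put $\eta=(1-\varepsilon)R_0/T$. By Lemma 5, all but a vanishing fraction of the members have $y=o(1)$ and a histogram $\sigma$ with variance $v+o(1)$ and $h(\sigma)\le\eta$.

Let $w_0=1/(\eta\ell)$, so that $\ln w_0\sim\ell$. Since $\phi''(w)=1/w$, we have $(w-1)^2\le2w_0\phi(w)$ on $[0,w_0]$. That interval therefore contributes at most $2/\ell$ to the variance. Beyond it, $\phi(w)\ge w(\ln w_0-1)$. Thus

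$$\int_{w>w_0}w^2\,d\sigma\ge v-o(1),\qquad\int_{w>w_0}w\,d\sigma\le(1+o(1))\frac\eta\ell.$$

The Cauchy–Schwarz inequality gives $m_3(\theta)\ge(1-o(1))v^2\ell/\eta$. Equivalently,

$$\bar C_3\ge(1-o(1))\,p_0,\qquad p_0=\frac{c}{(1-\varepsilon)\ell}.$$

**Step 3: triple repeats expose the pool.** For these members, Lemma 2(a) gives

$$P_\theta(C_3>0)\ge\frac{\bar C_3^{\,2}}{\mathbb E_\theta C_3^2}\ge\frac{\bar C_3}{\bar C_3+1+o(1)}\ge(1-o(1))\,p_0.$$

Hence $P_{\mathcal K}(C_3>0)\ge(1-o(1))p_0$, while $M(C_3>0)\le\mu_3m_3=O(e^{-\ell})$. The function $p\ln(p/q)-p$ increases for $p\ge q$, so equation 2 yields

$$\Delta(\mathcal K)\ge(1-o(1))\,p_0\ell=(1-o(1))\frac{c}{1-\varepsilon}>c,$$

a contradiction. □
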